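\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}

\newcommand{\AIXI}{\textsc{AIXI}}
\newcommand{\AIXItl}{\textsc{AIXI}$tl$}
\newcommand{\UAI}{\textsc{UAI}}
\newcommand{\UCAI}{\textsc{UCAI}}
\newcommand{\dbl}[1]{\llbracket#1\rrbracket}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof that Unlimited Computable AI \\ is Computable with Probability 1}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Katayama's theorem that \UCAI{}, a variant of \AIXI{} with a randomly perturbed prior over terminating programs, is exactly computable with probability~1.
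The twelve lemmas of the original proof are replaced by one identity, which writes an action value as the maximum of finitely many linear functions of the prior.
It is used twice:
1) the coefficients are bounded, so finitely many programs determine the value to any precision;
2) functions belonging to different actions differ in a coefficient, so ties have probability~0.
We also show that the theorem cannot do without its implicit premise that the total mass of the prior is computable.
\end{abstract}

\section{Introduction}

\AIXI{} \citep{Hutter07} is an idealized reinforcement learning agent that treats every program as a candidate for its environment. It is incomputable, and its computable variant \AIXItl{} bounds both the running time and the length of programs.

\citet{Katayama19} removed both bounds by taking the candidates from a terminating language, such as a typed $\lambda$ calculus. He proved two theorems about the resulting agent, Unlimited AI (\UAI{}). The first says that its action values can be computed to any precision. The second, which is the main result, says that a small random perturbation of the prior makes the best action itself computable with probability~1. The perturbed agent is called Unlimited Computable AI (\UCAI{}).

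In this paper, we prove both theorems from the definitions. Since all programs terminate, three problems remain:
\begin{description}
\item[Problem 1] an action value is a nest of alternating sums and maxima of real numbers;
\item[Problem 2] its innermost sums range over infinitely many programs;
\item[Problem 3] approximations cannot settle a comparison between equal values.
\end{description}

Katayama's proof, the only earlier one that we know of, treats them as follows:
\begin{enumerate}
\item one lemma rescales the rewards, and nine more supply operations on streams of signed digits, so that the nest can be evaluated one operation at a time;
\item two lemmas regroup each infinite sum into geometrically decreasing blocks and add up the blocks as a stream;
\item a program that rewards just one action is used to show that ties have probability~0.
\end{enumerate}

Our proof removes the nest before computing anything:
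\begin{enumerate}
\item the nest equals one maximum over finitely many \emph{plans}, and the value of a plan is linear in the prior;
\item hence a single truncation of the set of programs approximates the whole value, and no stream arithmetic, regrouping or rescaling is needed;
\item hence also a tie is a linear equation in the prior, which Katayama's program shows to be nontrivial.
\end{enumerate}

The ingredients are known, and our contribution is to show that they suffice.
The equivalence of the nested form and the plan form appears in \citet[Theorem~5]{Hutter07}, and piecewise linearity of finite-horizon values goes back to \citet{SS73}. We prove the few lines of this that we need.
\citet{LH15} showed that $\varepsilon$-optimal actions are computable when the environment is a computable measure, and identified ties as the obstacle to exact optimality.
The perturbation, and the idea of breaking a tie by the weight of one program, are Katayama's.
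Fixing all random weights but one is also how \citet{MVV87} prove their isolation lemma.

Section~\ref{sec:prep} recalls the setting, Section~\ref{sec:contrib} states the results, and Section~\ref{sec:concl} comments on them. All proofs are collected in Appendix~\ref{sec:proofs}.

\section{Preparation}\label{sec:prep}

We work in the setting of \citet{Katayama19}.

\subsection{Lists and Real Numbers}

We write $v_{i..j}$ for the list $v_i,\dots,v_j$, which is the empty list $[]$ if $j<i$.

A real number is \emph{computable} if an algorithm, given a rational $\varepsilon>0$, returns a rational within $\varepsilon$ of it. A real-valued function is computable if one algorithm does this for all arguments. A value is \emph{digit-wise computable} if an algorithm generates digits $s_1,s_2,\dots\in\{-1,0,1\}$ such that the value is $\sum_i 2^{-i}s_i$.

\subsection{\UAI{}}

Fix non-empty finite sets of actions $\cA$, observations $\cO$ and rewards $\cR\subset\mathbb{Q}$, and a computable horizon function $m$ with $m(k)\ge k$. A \emph{perception} is an element $e$ of $\cE=\cO\times\cR$, and $r(e)$ is its reward. A \emph{history} $h$ at step $k$ consists of actions $a_{1..k-1}$ and perceptions $e_{1..k-1}$.

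\begin{definition}[Model of terminating computation]
A \emph{model of terminating computation} is a computably enumerable set $\cM$ of bit lists, called programs, with an interpreter. Given $q\in\cM$ and $a_{1..t}$, the interpreter halts and returns perceptions $\dbl{q}(a_{1..t})=e_{1..t}$, where $e_i$ depends only on $q$ and $a_{1..i}$. We say that $q$ \emph{reproduces} $h$ if $\dbl{q}(a_{1..k-1})=e_{1..k-1}$.
\end{definition}

A \emph{prior} is a function $\rho\colon\cM\to[0,1]$ whose \emph{total mass} $Z(\rho)=\sum_{q\in\cM}\rho(q)$ is at most~1. After the history $h$, the agent \UAI{}$(\cA,\cO,\cR,m,\cM,\rho)$ takes an \emph{optimal action}, that is, an $a_k$ maximizing the action value
\begin{equation}\label{eq:Q}
Q(h,a_k)=\sum_{e_k}\max_{a_{k+1}}\sum_{e_{k+1}}\cdots\max_{a_{m(k)}}\sum_{e_{m(k)}}
\Biggl(\sum_{t=k}^{m(k)}r(e_t)\Biggr)
\sum_{\substack{q\in\cM\\ \dbl{q}(a_{1..m(k)})=e_{1..m(k)}}}\rho(q).
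\end{equation}

\subsection{\UCAI{}}

Let the programs be written in a prefix code, and let $l(q)$ be the length of $q$. For a fixed rational $\delta\in(0,1)$, put
\[
\xi_1(q)=2^{-l(q)},\qquad \xi_2(q)=\xi_1(q)(1-\delta d_q).
\]
The binary digits of the numbers $d_q$ are read from disjoint, computably specified parts of one stream of fair random bits. Thus the $d_q$ are independent and uniform on $[0,1]$. (Katayama writes $d(\eta(q))$ for $d_q$.) \UCAI{} is \UAI{} with the prior $\xi_2$.

The main theorem asks that $\cM$ have a \emph{conditional construct}. As in the original proof, all that is meant or used is that the following programs can be written in $\cM$, for every history $h$ and action $a$.

\begin{definition}[Test program]
A \emph{test program} for $(h,a)$ reproduces $h$ and then, at each of the steps $k,\dots,m(k)$, pays the reward $\max\cR$ if $a_k=a$ and the reward $\min\cR$ otherwise.
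\end{definition}

\section{Contributions}\label{sec:contrib}

We first rewrite the action value, and then state the two theorems that follow from the rewriting.

\subsection{Action Values as Maxima over Plans}

Fix a history $h$ at step $k$, and let $N=m(k)-k+1$ and $B=N\max_{e\in\cE}|r(e)|$.

\begin{definition}[Plan]
A \emph{plan} $\pi$ assigns an action to each list of fewer than $N$ perceptions. $\Pi(a)$ is the finite set of plans with $\pi([])=a$.

If $q$ reproduces $h$, the \emph{gain} $G(\pi,q)$ is the total reward that $q$ pays in the steps $t=k,\dots,m(k)$ when $h$ is continued by the actions $a_t=\pi(e_{k..t-1})$. Otherwise $G(\pi,q)=0$.
\end{definition}

The gain is a rational number in $[-B,B]$. It does not depend on the prior, and it is computed exactly by running $q$.

\begin{lemma}[Plan form]\label{lem:plan}
For every prior $\rho$,
\[
Q(h,a)=\max_{\pi\in\Pi(a)}\sum_{q\in\cM}\rho(q)\,G(\pi,q).
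\]
\end{lemma}

Appendix~\ref{sec:prooflemma} proves the lemma. The original argument about ties also moves the maxima to the front, but leaves them as maxima over single actions. That can change the value, because later actions may depend on earlier perceptions. Lemma~\ref{lem:plan} repairs this step as well.

\subsection{Computability of \UAI{} and \UCAI{}}

\begin{theorem}[Action values; Katayama's Theorem~1]\label{th:Q}
Let $\cM$ be a model of terminating computation, and let $\rho$ be a computable probability function on $\cM$ or, more generally, a computable prior with computable total mass. Then $Q$ is computable. If $\cR\subset[0,1/N)$, then $Q(h,a)$ is also digit-wise computable.
\end{theorem}

\begin{theorem}[Optimal actions; Katayama's Theorem~2]\label{th:main}
Let $\cM$ be a model of terminating computation with a conditional construct, and let $Z(\xi_1)$ be computable. Then \UAI{}$(\cA,\cO,\cR,m,\cM,\xi_2)$ is computable with probability~1. More precisely, there is an algorithm reading the random bit stream that returns only optimal actions and, with probability~1, halts on all histories.
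\end{theorem}

Both theorems are proved in Appendix~\ref{sec:proofmain}.

\subsection{The Total Mass}\label{sec:mass}

The premise on the total mass is implicit in \citet{Katayama19}. Both of his theorems rest on his Lemma~12, which assumes that the sum in question is that of a computable probability function over a decidable set. Such a sum $Z$ is computable, because the partial sums over the set and over its complement approach $Z$ and $1-Z$ from below. Our premise therefore includes his. For example, it holds for the well-typed programs in any decidable prefix code with Kraft sum~1, when type checking is decidable.

No proof can simply omit the premise.

\begin{proposition}[The premise is needed]\label{prop:mass}
Theorem~\ref{th:main} is false without the premise on $Z(\xi_1)$, even for decidable $\cM$.
\end{proposition}

The counterexample is in Appendix~\ref{sec:proofmass}. The proofs of the theorems do not use it.

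\section{Conclusions}\label{sec:concl}

We derived the computability of \UCAI{} from the plan form of the action value, using one truncation and one linear equation. The algorithm needs only rational arithmetic, and rewards may be zero or negative. Its running time is a separate matter, on which we claim no improvement.

The proof also shows how little is asked of the language. The conditional construct serves only to ensure that any two plans with different first actions have different gains in some program, and Theorem~\ref{th:main} remains true with this property in its place.

\appendix

\section{The Detailed Proofs}\label{sec:proofs}

\subsection{The Plan Form}\label{sec:prooflemma}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
For a finite set $X$ and any real function $f$ on $X\times\cA$, choosing the best action for each $x$ separately gives
\[
\sum_{x\in X}\max_{b\in\cA}f(x,b)=\max_{\sigma\colon X\to\cA}\sum_{x\in X}f(x,\sigma(x)).
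\]
Apply this to $\max_{a_t}$ in Eq.~\eqref{eq:Q} for $t=k+1,\dots,m(k)$ in turn, with $x=e_{k..t-1}$. All the maxima move to the front, and the functions $\sigma$, together with $a_k=a$, make up a plan $\pi\in\Pi(a)$.

What remains for a fixed $\pi$ is a sum over the lists $e_{k..m(k)}$, with $a_t=\pi(e_{k..t-1})$. A program $q$ that reproduces $h$ occurs for exactly one list, the one it generates against $\pi$. Any other program occurs for none. In both cases $q$ contributes $\rho(q)G(\pi,q)$.
\end{proof}

\subsection{Proofs of the Main Theorems}\label{sec:proofmain}

\begin{proof}[Proof of Theorem~\ref{th:Q}]
By Lemma~\ref{lem:plan} and $|G|\le B$, every finite $F\subset\cM$ satisfies
\begin{equation}\label{eq:trunc}
\Bigl|Q(h,a)-\max_{\pi\in\Pi(a)}\sum_{q\in F}\rho(q)G(\pi,q)\Bigr|\le B\sum_{q\in\cM\setminus F}\rho(q).
\end{equation}
The right-hand side equals $B\bigl(Z(\rho)-\sum_{q\in F}\rho(q)\bigr)$, so it is computable, and it tends to~0 as $F$ grows to $\cM$. For $n=1,2,\dots$, let $F$ consist of the programs enumerated within $n$ steps, and compute a rational upper bound on the right-hand side accurate to $1/n$. Stop when this bound is below $\varepsilon/2$. The maximum in Eq.~\eqref{eq:trunc} involves finitely many weights with known rational coefficients, so we can evaluate it within $\varepsilon/2$. This gives $Q(h,a)$ within $\varepsilon$.

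If $\cR\subset[0,1/N)$, then $|Q(h,a)|\le B<1$, and the usual conversion to signed digits applies \citep[cf.][]{Weihrauch00}. Given a computable $x\in[-1,1]$, find a rational $y$ within $1/4$ of $x$. Output $s=1$ if $y>1/4$, $s=-1$ if $y<-1/4$, and $s=0$ otherwise. Then $2x-s$ is computable and lies in $[-1,1]$, and we repeat with it in place of $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $\cR$ has one element, then $G(\pi,q)$ does not depend on $\pi$, so every action is optimal and we return a fixed one. Assume $\min\cR<\max\cR$.

\emph{The algorithm.}
Since $0\le\xi_2\le\xi_1$, the set $F$ found above for $\rho=\xi_1$ also makes the right-hand side of Eq.~\eqref{eq:trunc} less than $\varepsilon/2$ for $\rho=\xi_2$. The weights $\xi_2(q)$, $q\in F$, can be read from the bit stream to any precision. So for $n=1,2,\dots$ we can compute rationals $Q_n(a)$ within $1/n$ of the action values $Q(h,a)$ for $\xi_2$. Return $a$ as soon as
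\[
Q_n(a)>Q_n(b)+2/n\quad\text{for all } b\ne a.
\]
Such an $a$ is optimal. If the optimal action is unique, it is returned at the latest when $4/n$ is less than its lead over the other actions. It remains to show that, with probability~1, no two actions tie after any history.

\emph{Ties.}
If $Q(h,a)=Q(h,b)$ with $a\ne b$, then by Lemma~\ref{lem:plan} some $\pi\in\Pi(a)$ and $\pi'\in\Pi(b)$ satisfy
\begin{equation}\label{eq:tie}
\sum_{q\in\cM}\xi_1(q)(1-\delta d_q)\bigl(G(\pi,q)-G(\pi',q)\bigr)=0.
\end{equation}
There are only countably many triples $(h,\pi,\pi')$, so it suffices to show that Eq.~\eqref{eq:tie} has probability~0 for each fixed triple with different first actions $a$ and $b$. A test program $p$ for $(h,a)$ has
\[
G(\pi,p)-G(\pi',p)=N(\max\cR-\min\cR)\ne0.
\]
Hence, once all $d_q$ with $q\ne p$ are fixed, at most one value of $d_p$ satisfies Eq.~\eqref{eq:tie}. As $d_p$ is uniform and independent of the others, it takes that value with probability~0.
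\end{proof}

\subsection{The Counterexample of Section~\ref{sec:mass}}\label{sec:proofmass}

We encode the halting problem in optimal actions, in the manner of the lower bounds of \citet{LH15}, and use the familiar device of padding to keep the code decidable.

\begin{proof}[Proof of Proposition~\ref{prop:mass}]
Take $\cA=\cR=\{0,1\}$, one observation, $m(k)=k$ and $\delta\le1/4$. Let $\cM_0$ be any decidable model satisfying the premises of Theorem~\ref{th:main}. Below, mass refers to $\xi_1$, and $u_n=2^{-n-5}$.

Consider the $2^{n+5}$ histories whose actions are all $0$ and whose rewards are $1^n0$ followed by $n+5$ further bits. No program reproduces two of them, so one is reproduced by a subset of $\cM_0$ of mass at most $u_n$. These masses are computable by truncation, so from $n$ we can find such a history $h_n$ for which the mass is less than $2u_n$.

Say that a program has \emph{type} $(n,a)$ if it first pays the rewards of $h_n$ regardless of the actions, and afterwards pays $1$ for the action $a$ and $0$ for the other action. Let $\cM$ consist of:
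\begin{itemize}
\item $0q$ for each $q\in\cM_0$, behaving as $q$;
\item $1^{n+1}000$ for each $n\ge0$, of type $(n,0)$;
\item $1^{n+1}01x$, of type $(n,1)$, for each $n\ge0$ and each bit list $x$ such that the $n$th Turing machine halts in exactly $l(x)$ steps.
\end{itemize}
This is a decidable prefix code of terminating programs, and it inherits the conditional construct from $\cM_0$.

The programs reproducing $h_n$ have mass less than $u_n$ in the first group and $2u_n$ in the second. In the third they have mass $4u_n$ if the $n$th machine halts, and $0$ otherwise. For every bit stream we have $\frac34\xi_1\le\xi_2\le\xi_1$, and therefore
\begin{align*}
Q(h_n,1)&\ge3u_n>Q(h_n,0)&&\text{if the $n$th machine halts,}\\
Q(h_n,0)&\ge\tfrac32u_n>Q(h_n,1)&&\text{otherwise.}
\end{align*}

Suppose that an algorithm returned optimal actions with probability~1. Following \citet{dLMSS56}, run it on $h_n$ with all finite prefixes of the bit stream in parallel, until one answer has accumulated probability greater than $1/2$. This search ends, and the answer is $1$ exactly when the $n$th machine halts. That contradicts the undecidability of the halting problem.
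\end{proof}

\end{document}
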